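# How Quiet Must Trades Be to Have Negative Regrets? Profits from a Single Frequency Band

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Lu, Lin and Lin obtain profits for a prediction market maker by setting the negative regret of Be the Regularized Leader against the error of predicting each trade by the previous one. We ask which errors a negative regret can pay for. It can pay for everything outside one band of frequencies, however narrow.

Suppose that the best of $d$ experts has bounded losses with energy at most $E$ in a band of measure $\varepsilon$. We propose a modified optimistic multiplicative update algorithm whose regret, at every horizon $T$, is
$$O\left(\sqrt{\frac{E\ln d}{\varepsilon}}+\ln d\,\sqrt{\frac{\ln(2/\varepsilon)}{\varepsilon}}\right).$$
Both terms are optimal when $E\ge\varepsilon\ln d$ and the band stays away from frequency zero. The bound also carries a negative term, which gives profits. Every predictor can have squared error $T^{1-\varepsilon-o(1)}$ on such sequences even when $E=1$, so bounds in terms of prediction error grow polynomially where ours is constant.

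## 1 Introduction

A prediction market offers one security for each outcome of an uncertain event. An automated market maker quotes prices, accepts the trades that arrive, and finally pays the holders of the winning security. Her loss corresponds to the regret of an online learner [1, 5], so a profit in every outcome corresponds to a negative regret.

Chen, Lu, Lin and Lin [4] use this correspondence to look for profitable patterns of trades. Their double lazy update imitates a hypothetical learner who knows the current loss vector, using the previous vector as its estimate. Their analysis balances the hypothetical learner's negative regret against the estimation error, and therefore asks that consecutive trades be close.

In terms of frequencies, low deviation penalizes every frequency except zero. Yet an oscillation that causes estimation error can also generate negative regret. *We ask how much of the spectrum of the trades must be quiet for the loss to stay bounded and for activity to turn into profit.*

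### 1.1 Our Results

We work with complete markets, that is, in the expert setting.

(i) For the double lazy update, the critical period is six rounds. Its regret is bounded independently of $T$ by the energy above any frequency $\alpha<\pi/3$. This fails for every $\alpha>\pi/3$ (Theorem 3).

(ii) For a modified algorithm, any one band suffices, and only the comparator has to be quiet in it (Theorem 8 and Corollary 9). Our main result is the matching minimax rate displayed in the abstract (Theorem 12). Its second term is the cost of a narrow band, which remains even when the band is almost silent.

(iii) Some nowhere dense sets can replace the band (Corollary 9). However, there are sets of measure arbitrarily close to one on which quietness gives no finite bound (Proposition 13). Thus measure alone does not decide whether regret is bounded.

### 1.2 Related Work

Chiang et al. [6] bound regret by deviation, and Rakhlin and Sridharan [14] bound it by the error of a general predictor. Steinhardt and Liang [15] and Chen, Luo and Wei [3] need only the error on the comparator's own losses. We borrow their device of penalizing each expert by its own error. Proposition 14 shows that no choice of predictor recovers our bound from theirs.

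The closest analysis is that of Daskalakis, Fishelson and Golowich [8]. They retain a negative variance term for the double update and use Fourier analysis to obtain polylogarithmic regret in games, where high-order differences of the losses are small. Lemma 2 is a spectral form of their inequality. Dagan et al. [7] study the same algorithm in games. Their lower bound pairs a constant loss with an oscillating one, as ours does in Theorem 3. Abdelraouf and Shamma [2] compare continuous-time learners through their frequency responses.

Foster, Rakhlin and Sridharan [9] bound regret by a sign-modulated sum of gradients using Burkholder functions. This is the nearest precedent for our potential. Their predictions are unconstrained, whereas prices must stay in the simplex. We meet that constraint with the complex product from McLeish's proof of the martingale central limit theorem [13]. The filters in Lemma 4 come from Ingham [10], Khrushchev [11], and Limani and Malman [12].

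## 2 Preliminaries

### 2.1 Market Making as Online Learning

There are $d\ge2$ experts. In round $t\in\{1,\dots,T\}$ the learner plays a probability vector $\hat x_t$ and then sees $\ell_t\in[-1,1]^d$. We set $\ell_t=0$ for all other integers $t$. Let
$$\mathrm{Reg}_i=\sum_t\langle\hat x_t,\ell_t\rangle-\sum_t\ell^i_t,\qquad \mathrm{Reg}=\max_i\mathrm{Reg}_i .$$
As in [4], the bundle $p_t=-\ell_t$ is sold at the posted prices $\hat x_t$. The profit in outcome $i$ is then $-\mathrm{Reg}_i$.

Constants $c,C>0$ and those in $O(\cdot)$ are absolute unless they carry a subscript. We write $\iota=\sqrt{-1}$.

### 2.2 Quiet Sequences

For a sequence $f$, let $\tilde f(\theta)=\sum_t f_te^{-\iota t\theta}$. Let $\mu$ be the uniform probability measure on $[-\pi,\pi]$.

**Definition 1** *The energy of $f$ in a symmetric set $I$ is $E_I(f)=\int_I|\tilde f|^2d\mu$. A band of measure $\varepsilon>0$ is a set $\{\theta:\alpha\le|\theta|\le\alpha+\pi\varepsilon\}$ with $0\le\alpha\le\pi-\pi\varepsilon$.*

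Regret is governed by variances under weights that change over time. To control the change, define
$$(Q_xu)_i=\sqrt{x_i}\,(u_i-\langle x,u\rangle),\qquad \rho(x,x')=\|\sqrt x-\sqrt{x'}\|_2 .$$
Thus $\|Q_xu\|_2^2=\mathrm{Var}_x(u)$. The following lemma is proved in Appendix A.1.

**Lemma 1** *The following hold for probability vectors.*

*(a) If $\|u\|_\infty\le1$, then $\|Q_xu-Q_{x'}u\|_2\le4\rho(x,x')$.*

*(b) If $u\ge0$, then $\langle x,u\rangle\le2\langle x',u\rangle+2\|u\|_\infty\rho(x,x')^2$.*

*(c) With $\Gamma=\sum_t\rho(x_t,x_{t+1})^2$, we have $\sum_t\rho(x_t,x_{t+m})^2\le m^2\Gamma$.*

*(d) Let $x'_i\propto x_ie^{-z_i}$ with $\|z\|_\infty\le1/4$, and write $x'_i=x_i(1+e_i)$. Then $1+e_i\in[1/2,2]$, and*
$$\rho(x,x')^2\le\sum_ix_ie_i^2\le4\mathrm{Var}_x(z),\qquad \sum_ix_i|e_i+z_i-\langle x,z\rangle|\le3\mathrm{Var}_x(z).$$

Both algorithms below keep weights $x_t$ in addition to their plays $\hat x_t$. These weights are uniform for $t\le1$. We write $v_t=\mathrm{Var}_{x_t}(\ell_t)$ and $V=\sum_tv_t$.

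## 3 Double Lazy Updates with Quiet Sequences

With the entropy regularizer and a fixed learning rate, the double lazy update of [4] is as follows.

**Algorithm 1** Double Lazy Updates

In round $t$, play $\hat x^i_t\propto x^i_te^{-\eta\ell^i_{t-1}}$. Then set $x^i_{t+1}\propto x^i_te^{-\eta\ell^i_t}$.

### 3.1 Condition: Quiet High Frequencies

Each frequency has a net cost, which changes sign at $\pi/3$. The proof is in Appendix A.2.

**Lemma 2** *Let $u_t=Q_{x_t}\ell_t$. For $\eta\le1/4$, Algorithm 1 satisfies*
$$\mathrm{Reg}\le\frac{\ln d}\eta+\eta\int\Big(\frac12-\cos\theta\Big)\|\tilde u(\theta)\|_2^2\,d\mu+O(\eta^2V).$$

### 3.2 Profit (Negative Regret) Bounds

**Theorem 3** *Let $I=\{\theta:|\theta|\ge\alpha\}$.*

*(a) If $\alpha<\pi/3$, there is $c_\alpha>0$ such that for $\eta\le c_\alpha$, Algorithm 1 has*
$$\mathrm{Reg}\le\frac{\ln d}\eta+4\eta\sum_iE_I(\ell^i)-c_\alpha\eta V.$$

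*(b) If $\alpha>\pi/3$, then for every large $T$ and every $\eta>0$, some two-expert sequence has $\sum_iE_I(\ell^i)=O_\alpha(1)$ and $\mathrm{Reg}\ge c_\alpha\sqrt T$.*

**Proof.** (a) Fix $\beta\in(\alpha,\pi/3)$ and put $\gamma=\cos\beta-1/2$. Take a real sequence $f$ whose transform is smooth, even and $[0,1]$-valued, vanishes for $|\theta|\le\alpha$, and equals $1$ for $|\theta|\ge\beta$. Since $1/2-\cos\theta\le-\gamma+2\tilde f^2$, the integral in Lemma 2 is at most $-\gamma V+2\|f*u\|_2^2$. Moreover,
$$(f*u)_t=Q_{x_t}(f*\ell)_t+\sum_mf_m(Q_{x_{t-m}}-Q_{x_t})\ell_{t-m}.$$
Lemma 1(d) gives $\Gamma\le4\eta^2V$. By Lemma 1(a,c) and Parseval's identity,
$$\|f*u\|_2\le\Big(\sum_iE_I(\ell^i)\Big)^{1/2}+8\eta\sqrt V\sum_m|mf_m|.$$
The claim follows for small $\eta$.

(b) Let $\ell_t=(-g_t,g_t)$ and $G_t=\sum_{s\le t}g_s$. Then
$$\mathrm{Reg}=|G_T|-\sum_tg_t\tanh(\eta w_t),\qquad w_t=G_{t-1}+g_{t-1}.$$
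If $\eta\le T^{-1/2}$, take $g_t=1$. The regret is at least $\sum_{t\le T}(1-\tanh\eta t)\ge c\sqrt T$.

Otherwise fix $\omega\in(\pi/3,\alpha)$, and let $G_t=\frac12\cos(\omega t+\phi)$ for $1\le t\le T$, with a uniform phase $\phi$. For $t\ge3$,
$$\mathbb E[g_tw_t]=\tfrac18(1-\cos\omega)(2\cos\omega-1)<0.$$
Hence $w_t=R\cos\chi$ and $g_t=-\lambda\cos\chi+\lambda'\sin\chi$, where $\chi$ is uniform and $R,\lambda>0$ depend only on $\omega$. It follows that $\mathbb E[g_t\tanh(\eta w_t)]\le-c_\alpha\min\{\eta,1\}$, so some phase gives the claimed regret.

In both cases $\tilde g$ is $O_\alpha(1)$ on $I$, by summing geometric series. ∎

## 4 Modified Optimistic Multiplicative Updates with Quiet Sequences

### 4.1 Condition: One Quiet Band

Let $A=400$ and $B=128A$. Let $\kappa>0$ be a sufficiently small absolute constant, chosen after $A$ and $B$.

**Definition 2** *For an integer $N\ge1$, a real sequence $(h_m)_{m\in\mathbb Z}$ is an $N$-filter if*
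$$\|h\|_2=1,\qquad\sum_{|m|\le N}h_m^2\ge\frac12,\qquad\sum_{m>N}m^2|h_m|\le\kappa.$$

The last condition concerns only one tail. A closed subset of the circle is a *Beurling–Carleson set* if its complementary arcs $J$ satisfy $\sum_J\mu(J)\ln(1/\mu(J))<\infty$. The usual fat Cantor set is an example. The next lemma is proved in Appendix B.1.

**Lemma 4** *(a) For a band $I$ of measure $\varepsilon$, there is an $N$-filter with $N=O(\varepsilon^{-1}\ln(2/\varepsilon))$ and $|\tilde h|^2\le(C/\varepsilon)\mathbf 1_I$.*

*(b) If a symmetric set $I$ contains a Beurling–Carleson set of positive measure, then for some $N$ there is an $N$-filter with $|\tilde h|^2\le C_I\mathbf 1_I$ almost everywhere.*

Betting against a running sum earns the squares of its increments, provided that the sum ends near zero. Such bets can be too large for the simplex. The following lemma, proved in Appendix B.2, achieves the same effect with bounded bets.

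**Lemma 5** *Let $b_0,\dots,b_n$ be real numbers with $\sum_{s=1}^nb_s^2\le1$. Put*
$$Z_m=e^{\iota b_0}\prod_{s=1}^m(1+\iota b_s),\qquad U_m=|Z_m|-\mathrm{Re}\,Z_m-\frac15\sum_{s=1}^mb_s^2.$$
*Then $U_0\ge0$, $|Z_m|\le2$, $|U_m|\le4$, and*
$$U_m-U_{m-1}\ge b_m\mathrm{Im}\,Z_{m-1}+\frac{b_m^2}5,\qquad U_m\le2(b_0+\dots+b_m)^2.$$

Fix an $N$-filter. Its outputs and their partial sums are
$$Y_j=\sum_sh_{s-j}\ell_s,\qquad Y_{j,t}=\sum_{s\le t}h_{s-j}\ell_s .$$

*Bets.* Window $j$ is open in rounds $j-N,\dots,j+N$. For each pair of experts $(i,k)$, apply Lemma 5 with initial value $(Y^i_{j,j-N-1}-Y^k_{j,j-N-1})/2$ and with increment $h_{t-j}(\ell^i_t-\ell^k_t)/2$ in each open round $t$. Denote the values after round $t$ by $Z^{ik}_{j,t}$ and $U^{ik}_{j,t}$. Define matrices
$$W^{ik}_t=\sum_{|j-t|\le N}U^{ik}_{j,t-1},\qquad D^{ik}_t=\sum_{|j-t|\le N}h_{t-j}\,\mathrm{Im}\,Z^{ik}_{j,t-1}.$$
The matrix $W_t$ is symmetric, with entries bounded by $12N$. The matrix $D_t$ is antisymmetric, with entries bounded by $4\sqrt N$.

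*Penalties.* We would like to charge expert $i$ for $P^i_j=\min\{1,|Y^i_j|\}^2$, but this depends on the future. We therefore charge only the part that is already certain. Let $\tau_n=\sum_{m>n}|h_m|$. Set $P^i_{j,t}=0$ for $t<j+N$, and
$$P^i_{j,t}=\min\{1,(|Y^i_{j,t}|-\tau_{t-j})_+\}^2\qquad(t\ge j+N).$$
In round $t$, the quantity $|Y^i_{j,t}|-\tau_{t-j}$ increases by an amount in $[0,2|h_{t-j}|]$. Hence the increments $\Delta P^i_{j,t}=P^i_{j,t}-P^i_{j,t-1}$ are nonnegative, sum to $P^i_j$, and satisfy
$$\Delta P^i_{j,j+N}\le1,\qquad\Delta P^i_{j,j+m}\le4|h_m|\quad(m>N).\tag{1}$$

**Algorithm 2** Modified Optimistic Multiplicative Updates

Fix $0<\eta\le\kappa/\sqrt N$. In round $t$:

1. Compute $y_t=(D_t-2\eta W_t)x_t$.
2. Play $\hat x^i_t=x^i_t\big(1+A\eta(y^i_t-\langle x_t,y_t\rangle)\big)$.
3. Receive $\ell_t$ and set $a_t=B\eta\sum_{j=1-N}^{t-N}\Delta P_{j,t}$.
4. Update $x^i_{t+1}\propto x^i_te^{-\eta(\ell^i_t+a^i_t)}$.

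Since $\|y_t\|_\infty\le5\sqrt N$, the play is a positive probability vector. It is an optimistic update with the nonlinear predictor $M^i_t=-\eta^{-1}\ln(\hat x^i_t/x^i_t)$. By (1), $0\le a^i_t\le2B\eta$.

### 4.2 Profit (Negative Regret) Bounds

For the analysis, we continue the algorithm forever with zero losses after round $T$. Put
$$\Phi_t=-\frac1\eta\ln\Big(\frac1d\sum_ie^{-\eta\sum_{s<t}(\ell^i_s+a^i_s)}\Big),\qquad\Psi_t=\Phi_t+A\eta\,x_t^\top W_tx_t.$$
Let $\bar a_t=\langle x_t,a_t\rangle$ and $R_j=\sum_{m>N}h_m\ell_{j+m}$. The cost of closing a window in round $t$ will be bounded by
$$k_t=32\langle x_t,P_{t-N}\rangle+8\mathrm{Var}_{x_t}(R_{t-N}).$$
The first lemma below shows that the bets more than repay the variance. The second shows that the closing costs are covered. They are proved in Appendices B.3 and B.4.

**Lemma 6** $\ \langle\hat x_t,\ell_t\rangle\le\Psi_{t+1}-\Psi_t-2\eta v_t-\frac34\bar a_t+A\eta k_t$.

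**Lemma 7** $\ A\eta\sum_{t\ge1}k_t\le\eta V+\frac34\sum_{t\ge1}\bar a_t$.

**Theorem 8** *For every loss sequence and every expert $i$, Algorithm 2 has*
$$\mathrm{Reg}_i\le\frac{\ln d}\eta+B\eta\int|\tilde h|^2|\tilde\ell^i|^2d\mu-\eta V.$$

**Proof.** By Parseval's identity,
$$\sum_ta^i_t\le B\eta\sum_j(Y^i_j)^2=B\eta\int|\tilde h|^2|\tilde\ell^i|^2d\mu<\infty.\tag{2}$$
We have $\Psi_1=0$. A window opening after round $T$ has zero increments, and its initial value tends to zero as $j\to\infty$. Thus $W_t\to0$. Also, $\Phi_t\le\eta^{-1}\ln d+\sum_{s<t}(\ell^i_s+a^i_s)$. Sum Lemma 6 over $t$, and apply Lemma 7 and (2). ∎

Use Lemma 4(a) with $\eta=\min\{\kappa/\sqrt N,\sqrt{\varepsilon\ln d/E}\}$, or Lemma 4(b) with $\eta=\min\{\kappa/\sqrt N,\sqrt{\ln d/E}\}$. This gives the following bounds.

**Corollary 9** *For a band $I$ of measure $\varepsilon$, every expert with $E_I(\ell^i)\le E$ satisfies*
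$$\mathrm{Reg}_i\le C\left(\sqrt{\frac{E\ln d}\varepsilon}+\ln d\sqrt{\frac{\ln(2/\varepsilon)}\varepsilon}\right)-\eta V.$$
*For a set $I$ as in Lemma 4(b), the bound is $C_I(\sqrt{E\ln d}+\ln d)-\eta V$.*

The negative term can be expressed through the trades alone. Call round $t$ *balanced* if the coordinates of the inventory $\sum_{s<t}p_s$ differ by at most $1/\eta$.

**Corollary 10** *Suppose that every security has $E_I(p^i)\le E$ in a band of measure $\varepsilon$. With $\eta=\min\{\kappa/\sqrt N,\sqrt{\varepsilon/E}\}$, the profit in every outcome is at least*
$$c\eta\sum_{t\ \mathrm{balanced}}\mathrm{Var}_{\mathrm{uniform}}(p_t)-\frac{C\ln d}\eta .$$

**Proof.** By (2), $\eta\sum_ta^i_t=O(1)$. Hence $x^i_t\ge c/d$ in balanced rounds, and there $v_t\ge c\,\mathrm{Var}_{\mathrm{uniform}}(p_t)$. Apply Theorem 8. ∎

**Remark 1** With two securities, suppose the lead changes in one round, with margin at least $\delta$ both before and after. That round is balanced and has variance at least $\delta^2$. Changes of strong leaders, as considered in [4], therefore earn profit without any assumption of low deviation.

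## 5 Lower Bounds

Let $\mathcal R(d,I,E)$ be the supremum over $T$ of the minimax regret on sequences with $E_I(\ell^i)\le E$ for all $i$.

An *episode* is a random sequence $g$ in $[-1,1]$, of fixed length and with finitely many realizations, which has two phases. First, $g_1,\dots,g_n$ are martingale differences. Let $S$ be their sum and $\sigma$ its sign, with $\sigma=1$ if $S=0$. Second, $\sigma g_t\ge0$ for all $t>n$.

On the losses $(-g_t,g_t)$, any learner gains zero in expectation during the first phase. She gains at most as much as the leader during the second. Her expected regret is therefore at least $\mathbb E|S|$.

The second phase can erase the first phase's energy in the band, as we prove in Appendix C.1.

**Lemma 11** *For every band $I\subseteq\{|\theta|\ge1\}$ of sufficiently small measure $\varepsilon$, there is an episode with $\mathbb E|S|\ge c\sqrt{\varepsilon^{-1}\ln(1/\varepsilon)}$ and with $E_I(g)\le\varepsilon/2$ in every realization.*

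**Theorem 12** *For every band $I\subseteq\{|\theta|\ge1\}$ of measure $\varepsilon$ and every $E\ge\varepsilon\ln d$,*
$$\mathcal R(d,I,E)=\Theta\left(\sqrt{\frac{E\ln d}\varepsilon}+\ln d\sqrt{\frac{\ln(2/\varepsilon)}\varepsilon}\right).$$

**Proof.** Corollary 9 gives the upper bound.

For the first term, let all losses be independent signs times $b=\sqrt{E/(2\varepsilon T)}$, and let $T\to\infty$. The matrix of the quadratic form $E_I$ has diagonal $\varepsilon$ and eigenvalues in $[0,1]$. Hence $E_I(\ell^i)$ has mean $E/2$ and variance at most $2b^4T\to0$. The sequence is thus admissible with probability tending to one.

By the central limit theorem, every learner's expected regret is at least $c\sqrt{E\ln d/\varepsilon}$ for large $T$. Its second moment is $O(db^2T)$, which is bounded in $T$. Discarding the inadmissible sequences therefore changes the expectation by $o(1)$.

If $\varepsilon$ is bounded below, the second term is $O(\ln d)$ and is dominated by the first. Otherwise, play $K=\lfloor\log_2d\rfloor$ independent episodes from Lemma 11. Label the experts by vectors $\xi\in\{\pm1\}^K$, using every label. In episode $r$, give an expert with label $\xi$ the losses $-\xi_rg_t$. Some expert wins every episode, so the expected regret is at least $K\,\mathbb E|S|$.

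Separate the episodes by long runs of zeros. By the Riemann–Lebesgue lemma, the cross terms in $E_I$ tend to zero as these runs grow. Each expert then has energy at most $K\varepsilon/2+o(1)\le\varepsilon\ln d$. ∎

The last two results, proved in Appendices C.2 and C.3, show that neither the measure of $I$ nor predictability explains bounded regret.

**Proposition 13** *For every $\gamma\in(0,1)$, there is a closed symmetric set $I$ with $\mu(I)\ge1-\gamma$ and $\mathcal R(2,I,E)=\infty$ for all $E>0$.*

**Proposition 14** *Fix a band $I$ of measure $\varepsilon$ and $\gamma>0$. For large $T$, there is a random $g\in[-1,1]^T$, always satisfying $E_I(g)\le1$, such that every predictor has*
$$\mathbb E\sum_t\big(g_t-M_t(g_1,\dots,g_{t-1})\big)^2\ge T^{1-\varepsilon-\gamma}.$$

On the losses $(-g_t,g_t)$, a bound by the square root of the prediction error is thus at least $T^{(1-\varepsilon-\gamma)/2}$ for some realization. Corollary 9 gives a constant for all realizations.

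## 6 Conclusions and Future Work

One quiet band suffices to bound a market maker's loss at all horizons, and trading in balanced rounds then produces profit. We determined the optimal loss in terms of the band's measure, its energy and the number of securities.

Our matching lower bound does not cover bands near frequency zero or energies below $\varepsilon\ln d$. It also remains open to characterize all sets $I$ with finite $\mathcal R(2,I,E)$, and to treat the price spaces of combinatorial markets.

## A.1 Proof of Lemma 1

For (a), the $i$th coordinate of the difference is
$$(\sqrt{x_i}-\sqrt{x_i'})(u_i-\langle x,u\rangle)+\sqrt{x'_i}\,\langle x'-x,u\rangle,$$
and $\|x-x'\|_1\le2\rho$. Part (b) follows from $x_i\le2x'_i+2(\sqrt{x_i}-\sqrt{x'_i})^2$. Part (c) follows from the triangle and Cauchy–Schwarz inequalities.

For (d), the ratio $1+e_i$ lies in $[e^{-1/2},e^{1/2}]$. Put $\bar z=z-\langle x,z\rangle$ and $s^2=\mathrm{Var}_x(z)\le1/16$. Since $0\le e^{-\bar z_i}-1+\bar z_i\le\bar z_i^2$, the normalizer $\sum_ix_ie^{-\bar z_i}$ lies in $[1,1+s^2]$. Hence $|e_i+\bar z_i|\le\bar z_i^2+2s^2$, which gives the last inequality. It also gives $|e_i|\le\frac32|\bar z_i|+s/2$, so $\sum_ix_ie_i^2\le4s^2$. Finally, $|\sqrt{1+e_i}-1|\le|e_i|$. ∎

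## A.2 Proof of Lemma 2

Define $\Phi_t$ as in Section 4.2, with no penalties. Taylor expansion gives
$$\langle x_t,\ell_t\rangle\le\Phi_{t+1}-\Phi_t+(\eta/2+O(\eta^2))v_t.$$
By Lemma 1(a,d), $\|Q_{x_t}\ell_{t-1}-u_{t-1}\|_2\le8\eta\|u_{t-1}\|_2$. Applying Lemma 1(d) with $z=\eta\ell_{t-1}$ then yields
$$\langle\hat x_t-x_t,\ell_t\rangle=-\eta\langle u_t,u_{t-1}\rangle+O(\eta^2(v_t+v_{t-1})).$$
Add these relations, sum over $t$, and use $\Phi_{T+1}\le\eta^{-1}\ln d+\min_i\sum_t\ell^i_t$. Parseval's identity turns $\sum_t(\frac12\|u_t\|_2^2-\langle u_t,u_{t-1}\rangle)$ into the stated integral. ∎

## B.1 Proof of Lemma 4

(a) Let $\theta_0=\alpha+\pi\varepsilon/2$ and $\mathrm{sinc}\,u=(\sin u)/u$. For an integer $\nu\ge4$, put
$$w_m=\mathrm{sinc}(\varepsilon m/2)\,\mathrm{sinc}^\nu(\varepsilon m/(2\nu)).$$
This is the characteristic function of a sum of independent uniform variables. Hence $\tilde w$ is supported in $[-\varepsilon,\varepsilon]$ and is at most $2\pi/\varepsilon$. Also, $w_m\ge1/2$ for $|m|\le1/\varepsilon$, so $\|w\|_2^2\ge c/\varepsilon$.

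The transform of $w_m\cos(\theta_0m)$ consists of two disjoint copies of $\tilde w/2$ inside $I$. Normalizing this sequence gives $h$ with $|\tilde h|^2\le(C/\varepsilon)\mathbf 1_I$ and $|h_m|\le C|w_m|$.

Let $N=\lceil4\nu/\varepsilon\rceil$. For $|m|>N$ we have $|w_m|\le2^{-\nu}(N/|m|)^\nu$. Thus $\sum_{|m|>N}m^2|h_m|\le C2^{-\nu}N^3$, which is at most $\kappa$ for some $\nu=O(\ln(2/\varepsilon))$. This implies both remaining conditions of Definition 2.

(b) We use Khrushchev's theorem [11] in the explicit form of [12]. It states that every Beurling–Carleson set of positive measure supports a bounded function, not almost everywhere zero, whose $m$th Fourier coefficient is $O(m^{-r})$ as $m\to+\infty$, for every $r$.

Take the real or the imaginary part of these coefficients, whichever is nonzero, and normalize it. Its transform is bounded and supported in $I$, because $I$ is symmetric. Definition 2 holds for large $N$. ∎

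## B.2 Proof of Lemma 5

We have $1\le|Z_m|\le\sqrt e$, which gives the bounds on $|Z_m|$ and $|U_m|$. Also, $U_0=1-\cos b_0\ge0$. The increment bound follows from
$$\mathrm{Re}\,Z_m=\mathrm{Re}\,Z_{m-1}-b_m\mathrm{Im}\,Z_{m-1},\qquad|Z_m|-|Z_{m-1}|\ge\sqrt{1+b_m^2}-1\ge\tfrac25b_m^2.$$
Let $y=\sum_{s=0}^mb_s$ and $v=\sum_{s=1}^mb_s^2$. The argument $\phi=b_0+\sum_{s=1}^m\arctan b_s$ of $Z_m$ satisfies $|\phi-y|\le v/3$. Therefore
$$|Z_m|-\mathrm{Re}\,Z_m\le\sqrt e\,\phi^2/2\le\sqrt e\,(y^2+v^2/9)\le2y^2+v/5.\qquad∎$$

## B.3 Proof of Lemma 6

Drop the index $t$, and use primes for round $t+1$. Put
$$r=\ell-\langle x,\ell\rangle,\qquad z=\eta(r+a),\qquad\zeta=\eta v+\bar a.$$
Then $\|z\|_\infty\le1/4$ and $\sum_ix_iz_i^2\le2\eta^2v+4B\eta^3\bar a\le2\eta\zeta$. Using $e^{-z}\le1-z+z^2$, we get
$$\Phi'-\Phi\ge\langle x,\ell\rangle+\bar a-2\eta v-4B\eta^2\bar a.\tag{3}$$
Write $x'_i=x_i(1+e_i)$. Lemma 1(d) gives
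$$\rho(x,x')^2\le\sum_ix_ie_i^2\le8\eta\zeta,\qquad\sum_ix_i|e_i+\eta r_i|\le8\eta\zeta.\tag{4}$$
By (4) and the symmetry of $W$,
$$x'^\top Wx'-x^\top Wx=-2\eta\sum_ix_ir_i(Wx)_i+O(N\eta\zeta).\tag{5}$$

Next consider the change in $W$. The newly opened window adds a nonnegative value. The closing window is $j=t-N$, for which $Y_{j,t}=Y_j-R_j$. By Lemma 5, its value is at most
$$\min\{4,(Y^i_j-Y^k_j)^2+(R^i_j-R^k_j)^2\}\le4P^i_j+4P^k_j+(R^i_j-R^k_j)^2.$$
Summing the increment bound of Lemma 5 over the open windows gives
$$W'^{ik}-W^{ik}\ge\frac{D^{ik}(r_i-r_k)}2+\frac{(r_i-r_k)^2}{40}-4P^i_j-4P^k_j-(R^i_j-R^k_j)^2.$$
Multiply by $x'_ix'_k$, which is within a factor $4$ of $x_ix_k$, and sum. By the antisymmetry of $D$,
$$x'^\top(W'-W)x'\ge\sum_ix'_ir_i(Dx')_i+\frac v{80}-k_t.$$
By (4) and Cauchy–Schwarz, replacing $x'$ with $x$ in the sum on the right costs $O(\sqrt N\sqrt{v\eta\zeta})=O(\sqrt N\zeta)$. Together with (5), this yields
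$$x'^\top W'x'-x^\top Wx\ge\sum_ix_ir_iy_i+\frac v{80}-k_t-O(\sqrt N\zeta).$$
Finally, $\langle\hat x,\ell\rangle=\langle x,\ell\rangle+A\eta\sum_ix_ir_iy_i$. Using (3), $A=400$ and $\eta\sqrt N\le\kappa$, we obtain
$$\langle\hat x,\ell\rangle\le\Psi'-\Psi-3\eta v-\bar a+A\eta k_t+O(A\kappa+B\kappa^2)\zeta.$$
For small $\kappa$, the last term is at most $\zeta/4$. ∎

## B.4 Proof of Lemma 7

Let $\Sigma=\eta V+\sum_t\bar a_t$, which is finite by (2). By (4), $\Gamma\le8\eta\Sigma$. All sums over $j$ below range over $j\ge1-N$.

Expand $P_j$ into its increments. Lemma 1(b) and (1) give
$$\langle x_{j+N},P_j\rangle\le2\sum_{m\ge N}\langle x_{j+m},\Delta P_{j,j+m}\rangle+8\sum_{m>N}|h_m|\,\rho(x_{j+N},x_{j+m})^2.$$
Summing over $j$ and using Lemma 1(c), we get
$$\sum_j\langle x_{j+N},P_j\rangle\le\frac2{B\eta}\sum_t\bar a_t+8\kappa\Gamma.$$
By Minkowski's inequality and Lemma 1(a,c),
$$\Big(\sum_j\mathrm{Var}_{x_{j+N}}(R_j)\Big)^{1/2}\le\sum_{m>N}|h_m|(\sqrt V+4m\sqrt\Gamma)\le\kappa(\sqrt V+4\sqrt\Gamma).$$
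Thus $A\eta\sum_tk_t\le(64A/B)\sum_t\bar a_t+O(A\kappa)\Sigma$. Here $64A/B=1/2$, and the last term is at most $\Sigma/4$ for small $\kappa$. ∎

## C.1 Proof of Lemma 11

Identify finite sequences with polynomials in $z=e^{-\iota\theta}$. Norms refer to coefficients. Let $\pm\theta_0$ be the centers of the band, and put
$$\delta=e^{-40}/(16\pi),\qquad L=\lfloor\delta/\varepsilon\rfloor,\qquad\nu=\lfloor\ln(1/\varepsilon)/20\rfloor,\qquad n=\nu L.$$
Thus $n=\Theta(\varepsilon^{-1}\ln(1/\varepsilon))$. Define
$$G_\pm=\frac1L\sum_{m=L+1}^{2L}e^{\pm\iota\theta_0m}z^m,\qquad w=1-(1-G_+)(1-G_-).$$
The polynomial $w$ is real, is divisible by $z^{L+1}$, and has degree at most $4L$. It satisfies $\|w\|_1\le3$ and $\|w\|_2\le3/\sqrt L$. At each point of $I$, one of $|1-G_\pm|$ is at most $\pi\delta$, so $|1-w|\le2\pi\delta$ there.

We amplify this with the classical maximally flat polynomial
$$F=(1-w)^\nu\sum_{j<\nu}\binom{\nu-1+j}jw^j.$$
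The sum is the truncated series of $(1-w)^{-\nu}$, so $w^\nu$ divides $F-1$. Hence $f=F-1$ is supported in $(n,8n]$. The binomial coefficients sum to at most $4^\nu$, which gives
$$\sup_I|F|\le(16\pi\delta)^\nu=O(\varepsilon^2),\qquad\|f\|_2\le8^\nu3^{2\nu}/\sqrt L=O(\varepsilon^{1/4}).$$

Draw independent signs $X_1,\dots,X_n$. As soon as $\|f*X_{\le t}\|_\infty>1$, replace all later signs by zeros. The result is a martingale difference sequence, and $\|f*X\|_\infty\le2$ always. By Hoeffding's maximal inequality, stopping has probability at most $18n\exp(-1/(2\|f\|_2^2))=o(1/n)$. Therefore $\mathbb E|\sum_tX_t|\ge c\sqrt n$.

Let $\sigma$ be the sign of $\sum_tX_t$, and set
$$g=c_0\big(X+f*X+2\sigma\mathbf 1_{(n,9n]}\big).$$
For $c_0\le1/4$, this is an episode. The part $X+f*X=F*X$ has energy $O(n\varepsilon^4)$ in $I$. The transform of an interval's indicator is at most $1/\sin(1/2)$ on $I$, so the last part has energy $O(\varepsilon)$. A small absolute $c_0$ gives $E_I(g)\le\varepsilon/2$. ∎

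## C.2 Proof of Proposition 13

For $r\ge2$, put $\gamma_r=\pi\gamma2^{-r}$. By Runge's theorem, $1/z$ can be approximated uniformly by polynomials on the arc $\gamma_r\le|\theta|\le\pi$. The arc is symmetric, so the coefficients can be taken real. Hence there is a real polynomial $F_r$ with $F_r(0)=1$ and $|F_r|\le r^{-2}$ on this arc.

Choose integers $n_r\ge r^4\|F_r\|_1^2$, and let
$$I=\{\theta:\ |\theta|\ge\pi\gamma/2,\ \ \mathrm{dist}(n_r\theta,2\pi\mathbb Z)\ge\gamma_r\text{ for all }r\ge2\}.$$
Then $\mu(I)\ge1-\gamma$.

Let $X$ consist of $n_r$ independent signs times $r/\sqrt{n_r}$, and convolve it with $F_r(z^{n_r})$. The result is $X$ followed by nonoverlapping multiples of $X$, all bounded by $1/r$. Add $\sigma/r$ in every round of this sequence after round $n_r$.

This is an episode with $\mathbb E|S|\ge cr$. Its energy in $I$ is at most $2r^{-4}\|X\|_2^2+O_\gamma(r^{-2})=O_\gamma(r^{-2})$. Let $r\to\infty$. ∎

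## C.3 Proof of Proposition 14

Put $\delta=\gamma/3$. Choose an even trigonometric polynomial $\varphi\ge\mathbf 1_I$ with mean $\bar\varphi\le\varepsilon+\delta$. Write $\bar\varphi-\varphi=\mathrm{Re}\,G(e^{-\iota\theta})$, where $G$ is a real polynomial with $G(0)=0$. A sufficiently long Taylor polynomial $H$ of $e^G$ has $H(0)=1$ and $|H|\le e^{\varepsilon+2\delta-\mathbf 1_I}$ on the circle.

Let $\nu=\lceil\frac12\ln T\rceil$ and $F=H^\nu$, whose degree is $m=O_{I,\gamma}(\ln T)$. Then
$$\|F\|_1\le\lambda:=\sqrt{m+1}\,e^{\nu(\varepsilon+2\delta)}.$$
Take $g=(F*X)/\lambda$, where $X$ consists of $T-m$ independent signs. We have $|g_t|\le1$ and $E_I(g)\le Te^{-2\nu}\le1$.

Since $F(0)=1$, each $g_t$ with $t\le T-m$ equals $X_t/\lambda$ plus a function of earlier signs. Every predictor therefore has expected total squared error at least $(T-m)/\lambda^2$, which is at least $T^{1-\varepsilon-\gamma}$ for large $T$. ∎
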